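\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}

\title{A Binary Confounder Can Replace Side Information:\\ Identifying Monotone Causal Effects under Nonclassical Treatment Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a continuous treatment is recorded with an error that depends on its true value, identification usually calls for an instrument or a second measurement. We show that an ordinary confounder can take their place, even if it is binary and interacts with the treatment. The unknown measurement mechanism is assumed to depend only on the true treatment and to be unbiased and injective. In two strata of the confounder, we assume strictly monotone dose-response curves, a common treatment support, and local Lipschitz conditions. The outcome noise in these strata is additive and independent, with one unknown law whose characteristic function decays regularly. We prove that the model is then identifiable unless the two curves and the treatment density ratio satisfy one of five explicit relations. Each of the five families contains nonidentifiable models. For smooth curves with full range, every solution of the four nonperiodic relations is attained by such a model. The second stratum is essential: with Gaussian outcome noise and an integrable measurement, one stratum never suffices.
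\end{abstract}

\section{Introduction}

The effect of a treatment $X^*$ on an outcome $Y$ can be computed from observational data by adjusting for the confounders $Z$, provided that all three are observed. Often only an inaccurate version $X$ of the treatment is available, and using it in place of $X^*$ distorts the dose-response curve. The usual remedy is side information, such as an instrument, a repeated measurement or a validation sample.

\citet{pm} ask what can be done with none of these. Building on \citet{sh}, they identify a nonlinear model in which the treatment is conditionally Gaussian, and the measurement error and the outcome noise are additive, independent and Gaussian. They name independent additive noise as a limitation of their approach and expect that relaxing it would require side information.

For the treatment, this limitation is serious. Consider the effect of sodium intake on blood pressure, with intake taken from a questionnaire. The spread and the skewness of the reporting error will change with the true intake, so the error is nonclassical. On the other hand, it may be known that blood pressure increases with intake, and the study will record covariates such as a genetic marker. The marker is not an instrument, since it may affect blood pressure and modify the effect of sodium. It may well be irrelevant to how a given intake is reported.

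We show that such a covariate is enough, apart from explicit exceptions. Our argument uses $Z$ differently from that of \citet{pm}, who obtain identification inside a single nonlinear stratum and carry it to the others. With nonclassical error a single stratum does not suffice, because part of the outcome noise can be reinterpreted as variation in the true treatment. Such a reinterpretation changes the measurement mechanism, and every stratum dictates its own change. We determine when two strata can dictate the same one.

For nonclassical error, the standard reference is \citet{hs}, whose injectivity and centering conditions we adopt. They require a continuously distributed instrument that is excluded from the outcome equation. \citet{ez} allow a discrete instrument, but keep the exclusion restriction and identify the curve approximately, for small errors. Without instruments, \citet{chl} treat a discrete regressor. The closest work is \citet{hss}, who treat a continuous regressor in a single stratum. They use monotonicity, independent outcome noise, completeness and further conditions, which to our recollection include support restrictions. Proposition~\ref{prop}(b) shows that no single-stratum result can cover our class, even with Gaussian outcome noise. Appendix~\ref{app:lit} discusses other related models.

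In summary, we identify causal effects under an unknown, unbiased and injective measurement mechanism from two strata with monotone responses and a common additive outcome noise. The strata may affect the outcome directly, and neither bounded supports nor small errors are needed. We list the possible exceptions and show that each family on the list is needed. We also examine a hypothesis of \citet{pm} on linear models with varying slopes. It fails for two strata, and it holds for three strata in general position, even with nonclassical error.

\section{Methods}

\subsection{Model for causal estimation}\label{sec:model}

The causal graph has the edges $Z\to X^*$, $Z\to Y$, $X^*\to Y$ and $X^*\to X$, and only $(Z,X,Y)$ is observed. The variables $X^*,X,Y$ are real. Given $Z=z$, the treatment has a density $f_z$ on an unknown open interval $\mathcal T$. Given $(Z,Y)$ and $X^*=t$, the measurement has an unknown law $K_t$ that depends on $t$ only.

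\begin{assumption}[Measurement]\label{a1}
Each $K_t$ has mean $t$. If $\nu\in L^1(\mathcal T)$ and $\int\nu(t)K_t\,dt$ is the zero measure, then $\nu=0$.
\end{assumption}

The second condition says that different treatment distributions give different measurement distributions. It holds for independent additive error with a nonvanishing characteristic function, for multiplicative lognormal error, and for Poisson counts. It also holds if $X=t$ with probability $\pi(t)>1/2$ and $X$ is otherwise drawn from an arbitrary law depending on $t$.

We restrict the outcome only on a specified set $\mathcal Z_0$ of values of $Z$, called strata. Two strata will suffice. For $z\notin\mathcal Z_0$, the law of $Y$ given $X^*$ is arbitrary.

\begin{assumption}[Outcome noise]\label{a2}
Given $Z=z\in\mathcal Z_0$, we have $Y=\mu_z(X^*)+\Delta Y$, where $\Delta Y$ is independent of $X^*$ and has mean zero. Its law is the same for all $z\in\mathcal Z_0$, and its characteristic function satisfies
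\begin{equation}\label{eq:class}
\log|\varphi(\gamma)|=-\sum_{j=1}^n c_j|\gamma|^{q_j}-p\log(1+|\gamma|)+O(1)\quad\text{uniformly on }\R,
\end{equation}
for some unknown $n\ge0$, $q_j>0$ and $c_j,p\in\R$.
\end{assumption}

This is a nonparametric class, modeled on the ordinary smooth and supersmooth laws of \citet{fan}. It contains the centered Gaussian, Laplace, gamma, logistic, Gumbel and Student laws and the point mass at zero, and it is closed under convolution.

\begin{assumption}[Monotonicity and overlap]\label{a3}
For $z,z'\in\mathcal Z_0$, the function $\mu_z$ is strictly monotone, $\mu_z$ and $\mu_z^{-1}$ are locally Lipschitz, $f_z>0$ on $\mathcal T$, and $\log(f_z/f_{z'})$ is locally Lipschitz.
\end{assumption}

From now on, a \emph{model} is a specification that satisfies Assumptions~\ref{a1}--\ref{a3}.

\begin{definition}[Identifiability]
Two models are equivalent if they give the same law of $(X,Y)$ given $Z=z$ for every $z$. A model is identifiable if all models equivalent to it give the same law of $(X^*,X,Y)$ given $Z=z$ for every $z$.
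\end{definition}

Since $Z$ satisfies the backdoor criterion, identifiability determines $p(y\mid z,do(t))$ for almost every $t$ with $f_z(t)>0$. It also determines the measurement mechanism and the treatment densities.

\subsection{Identifiability analysis}

Label two strata of $\mathcal Z_0$ by $0$ and $1$. On the interval $I=\mu_0(\mathcal T)$, define
\[
\psi=\mu_1\circ\mu_0^{-1},\qquad \ell=\log(f_1/f_0)\circ\mu_0^{-1}.
\]
The function $\psi$ converts the mean response in one stratum into that in the other. Up to a constant, $\ell$ is the log odds of stratum $1$ given the treatment. We call $(\psi,\ell)$ the \emph{profile} of the pair.

\begin{definition}[Exceptional profile]
A profile is exceptional if one of the following holds on all of $I$, for some constants $a,b,c,c'$ and $\lambda\neq0$:
\begin{itemize}
\item[\textup{(E1)}] $\psi(u)=au+b$ and $\ell(u)=c+c'u+\lambda(\psi(u)^2-u^2)$.
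\item[\textup{(E2)}] $\psi(u)=u+b$ and $\ell(u)=c+c'e^{\lambda u}$.
\item[\textup{(E3)}] $\psi$ is increasing and $\ell(u)=c+\lambda(\psi(u)-u)$.
\item[\textup{(E4)}] $\psi$ is increasing and $\ell(u)=c+\lambda(\psi(u)-u)+\log\psi'(u)$.
\item[\textup{(E5)}] $I$ is unbounded, and the almost everywhere defined derivatives $\psi',\ell'$ have a common period but are not both constant.
\end{itemize}
\end{definition}

\begin{theorem}\label{thm}
Under Assumptions~\ref{a1}--\ref{a3}, a model is identifiable if some pair of strata in $\mathcal Z_0$ has a profile that is not exceptional.
\end{theorem}

\begin{proof}[Proof outline]
Appendix~\ref{app:thm} contains the complete proof. For two equivalent models, the ratio of the characteristic functions of their outcome noises defines a convolution operator. Its kernel $k$ is a generalized function and need not be positive. By injectivity, this one operator must link the two models both in the coordinate $\mu_0$ and in the coordinate $\mu_1$. It therefore has two translation symmetries. The second symmetry gives a family of first-order differential equations for $k$. Either $k$ is a point mass, and the models agree, or the compatibility of these equations forces one of (E1)--(E5).
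\end{proof}

For given curves $\mu_0$ and $\mu_1$, the relations (E1)--(E4) confine $\ell$ to finitely many parametric families, and (E5) requires exact periodicity. The next result, proved in Appendix~\ref{app:prop}, shows that neither the exceptions nor the second stratum can be omitted.

\begin{proposition}\label{prop}
\textup{(a)} Let $\psi$ be a $C^2$ diffeomorphism of $\R$ and let $\ell$ be locally Lipschitz. Suppose that one of \textup{(E1)--(E4)} holds, or that $\psi(u)-u$ and $\ell(u)$ have a common period. Then some nonidentifiable model with binary $Z$ has the profile $(\psi,\ell+\mathrm{const})$.

\textup{(b)} If $Z$ is constant, no model with nondegenerate Gaussian outcome noise and $\E|X|<\infty$ is identifiable.
\end{proposition}

Thus, if $\psi$ is a $C^2$ diffeomorphism of $\R$ and (E5) fails, a profile (with $\ell$ taken up to a constant) guarantees identifiability \emph{if and only if} it avoids (E1)--(E4). We do not claim that every model with an exceptional profile is nonidentifiable, or that every profile in (E5) is attained.

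\section{Examples and consequences}

\subsection{Three common designs}

\begin{corollary}\label{cor}
Under Assumptions~\ref{a1}--\ref{a3}, the following hold.
\begin{itemize}
\item[\textup{(a)}] Suppose that $\mu_1-\mu_0$ is constant. The model is identifiable unless $\ell$ is affine, has the form $c+c'e^{\lambda u}$, or satisfies \textup{(E5)}. In particular, it is identifiable if $f_0$ and $f_1$ are Gaussian with different variances.
\item[\textup{(b)}] Suppose that $f_0=f_1$. The model is identifiable unless $\mu_1=\pm\mu_0+b$, or $e^{\lambda\mu_1}=ae^{\lambda\mu_0}+b$ with $\lambda\ne0$, or \textup{(E5)} holds.
\item[\textup{(c)}] Suppose that $\mu_z(t)=a_z+b_zt$ and that $f_z$ is Gaussian with variance $\omega_z^2$ for $z\in\mathcal Z_0$. The model is identifiable if the points $(b_z^2,\omega_z^{-2})$ are not collinear.
\end{itemize}
\end{corollary}

The proof is in Appendix~\ref{app:prop}. Part (a) covers an additive confounder. It includes $\mu_1=\mu_0$, where it gives exact identification from a binary instrument. Part (b) shows that effect modification can identify the model even if the covariate is independent of the treatment.

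\subsection{Linear models with varying slopes}

\citet{pm} hypothesize that their Gaussian model remains identifiable with linear responses if the slopes differ across strata, while noting that the moment equations may have two solutions. Both solutions can be valid. Consider two models with all means zero and independent additive Gaussian errors:
\begin{center}
\begin{tabular}{lcccc}
 & $(b_0,b_1)$ & $(\omega_0^2,\omega_1^2)$ & $\mathrm{Var}(X-X^*)$ & $\mathrm{Var}(\Delta Y)$\\\hline
First model & $(1,\,2)$ & $(1/4,\,1)$ & $1$ & $2$\\
Second model & $(5,\,5/2)$ & $(1/20,\,4/5)$ & $6/5$ & $1$
\end{tabular}
\end{center}
In both, $(\mathrm{Var}X,\mathrm{Cov}(X,Y),\mathrm{Var}Y)$ equals $(5/4,1/4,9/4)$ in stratum $0$ and $(2,2,6)$ in stratum $1$. The models are equivalent, yet they disagree on which stratum responds more strongly. By Corollary~\ref{cor}(c), a third stratum in general position removes the ambiguity, even against competing models with nonlinear monotone responses and nonclassical error.

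\section{Conclusion}

Independent additive measurement error is not a prerequisite for causal inference without side information. Under Assumptions~\ref{a1}--\ref{a3} and outside five explicit families, two strata determine the measurement mechanism, and with it the causal effects in all strata.

The result has limitations. It needs monotonicity in two strata, so it does not contain the result of \citet{pm}, which allows nonmonotone curves under classical error. It keeps their assumption of a common additive outcome noise in those two strata. The confounder must be observed exactly and must not affect the measurement given the treatment. Finally, we prove identifiability only, and leave estimators and convergence rates open.

\subsubsection*{Broader Impact Statement}
Groups may report the same exposure in different ways. Applying the result to such groups could turn a difference in reporting into an apparent difference in treatment effect, so the choice of strata needs subject-matter support.

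\appendix
\section*{Appendix}

\section{Earlier results on related models}\label{app:lit}

\textbf{Classical error.} \citet{sh} and \citet{gll} study independent additive errors of unknown law without side information. The latter assume that the signal has lighter tails than a Gaussian.

\textbf{Covariates and multiple samples.} \citet{bdl} use covariates that affect the outcome directly, in additive or polynomial regressions. \citet{ks} combine an instrument with a covariate excluded from the misclassification of a binary treatment. \citet{cch} use two samples that share the outcome law but not the measurement law, which is the reverse of our setting.

\textbf{Techniques.} We borrow the comparison of two models through ratios of characteristic functions from \citet{sh}. Eliminating unknown functions by a mixed derivative is familiar from \citet{hoyer} and \citet{zh}. None of the theorems of these papers is used below.

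\section{Proof of Theorem~\ref{thm}}\label{app:thm}

Take two equivalent models, marking the second with tildes, and any two strata $0,1\in\mathcal Z_0$. We show that either the models agree or both profiles are exceptional. Put $J=\mu_1(\mathcal T)$. We write $u$ for a point of $I$, $s$ for a point of $\tilde I$, and $\eta=u-s$. A set is \emph{discrete} if it has no accumulation point in $\R$. Each of (E1)--(E5) is invariant under a common translation or sign change of $\mu_0$ and $\mu_1$.

\subsection{The operator linking the models}

Let $A=\tilde\varphi/\varphi$, which is continuous with $A(0)=1$. By \eqref{eq:class}, after exchanging the models if necessary, $A$ is bounded, and either $A$ decays faster than every power or $1/A$ grows at most polynomially.

Every $\alpha$ in the Sobolev space $H^1(\R)$ has the form $\alpha(y)=\int e^{i\gamma y}\hat\alpha(\gamma)\,d\gamma$ with $\hat\alpha\in L^1$. Define
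\[
S\alpha(y)=\int e^{i\gamma y}A(\gamma)\hat\alpha(\gamma)\,d\gamma .
\]
The operator $S$ is bounded on $H^1$, extends boundedly to $L^2$, and commutes with translation and differentiation. Let $k$ be the real tempered distribution with Fourier transform $A$, so that $S\alpha(s)=\langle k,\alpha(s+\cdot)\rangle$ for test functions $\alpha$. Let $\Sigma$ be its support.

By equivalence, $\E[e^{i\gamma Y}1\{X\in B\}\mid Z=z]$ is the same in both models for every Borel set $B$. Dividing by $\varphi(\gamma)$ and integrating against $\hat\alpha$ gives
\begin{equation}\label{eq:T}
\int\alpha(\mu_z(t))f_z(t)K_t\,dt=\int(S\alpha)(\tilde\mu_z(t))\tilde f_z(t)\tilde K_t\,dt,\qquad z=0,1,\quad\alpha\in H^1 .
\end{equation}
Injectivity of both mechanisms yields
\begin{equation}\label{eq:V}
\alpha=0\text{ on }I\iff S\alpha=0\text{ on }\tilde I,
\end{equation}
and the same holds for $J$ and $\tilde J$.

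Suppose that $\Sigma$ is a single point $\eta_0$. Since $A$ is bounded and $A(0)=1$, we have $A(\gamma)=e^{i\gamma\eta_0}$, and the zero means force $\eta_0=0$. By \eqref{eq:T}, the law of $(\mu_0(X^*),X)$ in stratum $0$ is then the same in both models. The conditional mean of $X$ given $\mu_0(X^*)=u$ is $\mu_0^{-1}(u)$. Hence $\mathcal T=\tilde{\mathcal T}$, $\mu_0=\tilde\mu_0$, and $K_t=\tilde K_t$ for almost every $t$. For any value $z$ and any Borel set $B$, the measure $\int\Pr(Y\in B\mid t,z)f_z(t)K_t\,dt$ is observed. By injectivity, the models agree.

\emph{From now on, $\Sigma$ has at least two points.} Define $P\beta=e^{\ell}\,(\beta\circ\psi)$ on $I$, extended by zero, and $\tilde P\beta=e^{\tilde\ell}\,(\beta\circ\tilde\psi)$ on $\tilde I$.

\begin{lemma}\label{l1}
\textup{(a)} $\tilde I+\Sigma$ is a subset of $I$ with countable complement, and likewise for $\tilde J+\Sigma$ and $J$.

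\textup{(b)} If $k\notin C^\infty$, then either $I=\tilde I=\R$, or these intervals are half-lines and $I=\tilde I+\eta_*$, where $\eta_*$ is the minimum or the maximum of $\Sigma$.

\textup{(c)} For $\beta\in L^2$ with compact support in $J$, we have $SP\beta=\tilde PS\beta$ almost everywhere on $\tilde I$. If $\beta\in H^1$, this holds everywhere on $\tilde I$.

\textup{(d)} If $k$ is smooth outside at most one point, then for every $s\in\tilde I$ and almost every $u\in I$,
\begin{equation}\label{eq:G}
k(u-s)\,e^{\ell(u)}=e^{\tilde\ell(s)}\,k\big(\psi(u)-\tilde\psi(s)\big)\,|\psi'(u)| .
\end{equation}
\end{lemma}

\begin{proof}
(a) Apply \eqref{eq:V} to test functions supported off the closure of $I$. The open set $\tilde I+\Sigma$ lies in that closure, hence in $I$. Test functions supported off $\tilde I+\Sigma$ show that it is dense in $I$. Its components are at least as long as $\tilde I$, so its complement in $I$ consists of their endpoints.

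(b) Here $1/A$ grows at most polynomially, so $S^{-1}$ maps test functions into $H^1$ and has a nonzero distribution as its kernel. The argument in (a), applied to $S^{-1}$, shows that $\tilde I$ contains a translate of $I$. Since $I$ contains two different translates of $\tilde I$, neither interval is bounded. They are both $\R$, or they are half-lines of the same direction, in which case (a) gives the claim.

(c) Let $\beta\in H^1$. Then $P\beta\in H^1$ by Assumption~\ref{a3}, and $(P\beta)(\mu_0(t))f_0(t)=\beta(\mu_1(t))f_1(t)$. So the left sides of \eqref{eq:T} for $(\alpha,z)=(P\beta,0)$ and $(\beta,1)$ coincide. Injectivity of $\tilde K$ and continuity give the identity. It extends to $L^2$ by approximation.

(d) Apply (c) to test functions supported away from the at most two points that correspond to the singularity of $k$, and change variables.
\end{proof}

\subsection{Differential equations for the kernel}

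Put $v=1/\psi'$ and $w=-\ell'/\psi'$, and define $\tilde v,\tilde w$ in the same way. These functions are locally bounded. The chain rule gives $P(\beta')=v\,(P\beta)'+w\,P\beta$, and similarly for $\tilde P$. For $\alpha\in C_c^\infty(I)$, apply Lemma~\ref{l1}(c) to $\beta=P^{-1}\alpha\in H^1$ and to $\beta'$. Since $S$ commutes with differentiation,
\begin{equation}\label{eq:inf}
S(v\alpha'+w\alpha)=\tilde v\,S\alpha'+\tilde w\,S\alpha\quad\text{on }\tilde I .
\end{equation}

Since $S$ also commutes with translations, \eqref{eq:inf} persists when all four coefficients are translated together. It therefore persists when they are convolved with a mollifier $\rho$ supported in $(-\varepsilon,\varepsilon)$. Denote the smoothed coefficients by $v_\rho,w_\rho,\tilde v_\rho,\tilde w_\rho$. They are defined on the intervals $I_\varepsilon$ and $\tilde I_\varepsilon$ of points farther than $\varepsilon$ from the endpoints, and $\tilde I_\varepsilon+\Sigma\subset I_\varepsilon$. For $s\in\tilde I_\varepsilon$ set
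\[
V_s(\eta)=v_\rho(s+\eta)-\tilde v_\rho(s),\qquad W_s(\eta)=w_\rho(s+\eta)-\tilde w_\rho(s).
\]
Evaluating the smoothed identity at $s$ gives the distributional equation
\begin{equation}\label{eq:ode}
(V_sk)'=W_sk\quad\text{on a neighborhood of }\Sigma .
\end{equation}

Split the support into
\[
\Sigma_0=\{\eta\in\Sigma:\ v(\cdot+\eta)=\tilde v\text{ a.e.\ on }\tilde I\},\qquad\Omega=\Sigma\setminus\Sigma_0 .
\]
A point $\eta\in\Sigma$ lies in $\Omega$ exactly when $V_s(\eta)\ne0$ for some $\rho$ and $s$. Near such a point, \eqref{eq:ode} is a nonsingular linear equation with smooth coefficients. Hence $\Omega$ is open in $\R$, and $k$ is smooth and nowhere zero on it. On $\Omega$ write $q=k'/k$ and $m=q'$.

\begin{lemma}\label{l2}
Let $\Omega_1$ be a component of $\Omega$. Either $m\equiv0$ on $\Omega_1$, or $m$ has no zero there and $h=|m|^{-1/2}$ satisfies $h''=\kappa h$ for a constant $\kappa$. In the second case,
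\begin{equation}\label{eq:h}
\big(v_\rho'(s+\eta)+\tilde v_\rho'(s)\big)h(\eta)=2V_s(\eta)h'(\eta),\qquad s\in\tilde I_\varepsilon,\ \eta\in\Omega_1 .
\end{equation}
If, in the second case, $\Omega_1$ is unbounded and $\tilde I+\Omega_1=J=\R$, then $v$ is constant.
\end{lemma}

\begin{proof}
We suppress $\rho$ and write $V=v(u)-\tilde v(s)$. Equation \eqref{eq:ode} reads
\begin{equation}\label{eq:q}
V\,q(u-s)=w(u)-v'(u)-\tilde w(s).
\end{equation}
Applying $\partial_u\partial_s$ gives $(v'+\tilde v')m+Vm'=0$. Near each point of $\Omega_1$, this is a nonsingular linear equation for $m$ for suitable $\rho$ and $s$. So the zero set of $m$ is open and closed in $\Omega_1$. If it is empty, the equation is \eqref{eq:h}.

Put $\kappa=h''/h$, so far a function of $\eta$. Differentiating \eqref{eq:h} in $u$ and in $s$ gives
\[
v''h+(\tilde v'-v')h'=2\kappa Vh,\qquad \tilde v''h+(\tilde v'-v')h'=-2\kappa Vh .
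\]
Differentiating the first equation in $u$ and using \eqref{eq:h} gives $v'''=4\kappa v'+2\kappa'V$. The difference of the two equations gives $v''-\tilde v''=4\kappa V$, whose $u$-derivative is $v'''=4\kappa v'+4\kappa'V$. Hence $\kappa'V=0$, so $\kappa$ is constant. Removing the mollifier, $v'''=4\kappa v'$ on $\tilde I+\Omega_1$ in the sense of distributions.

Under the last hypothesis, $\kappa\ge0$, because $h>0$ on an unbounded interval. So $v$ is a polynomial of degree at most two on $\R$, or a linear combination of $1$ and $e^{\pm2\sqrt\kappa u}$. It has no zero, since $\psi$ is locally Lipschitz. Also $\int du/|v|$ diverges at both ends, since $\psi$ maps onto $\R$. Only constants have these properties.
\end{proof}

We will use the following observation. If $\eta_1,\eta_2\in\Sigma_0$ and $d=\eta_2-\eta_1$, then
\begin{equation}\label{eq:per}
\tilde v(s+d)=v(s+\eta_2)=\tilde v(s)\quad\text{for almost all $s$ with }s,s+d\in\tilde I .
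\end{equation}
Consequently, $\tilde v$ is constant or $\Sigma_0$ is discrete. The same argument applies to any two functions related as $v$ and $\tilde v$ are. We now distinguish three cases.

\subsection{Case 1: $\Omega$ is empty}

We first show that $V_sk=0$. If $\tilde v$ is constant, then $v$ equals the same constant by Lemma~\ref{l1}(a), so $V_s=0$. Otherwise $\Sigma$ is discrete. Multiplying $k$ by a test function leaves its Fourier transform bounded, so $k$ is a sum of point masses without derivative terms. Since $V_s$ vanishes on $\Sigma$, again $V_sk=0$.

By \eqref{eq:ode}, $W_sk=0$, so $W_s$ vanishes on $\Sigma$. Thus $v(\cdot+\eta)=\tilde v$ and $w(\cdot+\eta)=\tilde w$ for all $\eta\in\Sigma$. If $\tilde v$ and $\tilde w$ are not both constant, then $\Sigma$ is discrete and $k\notin C^\infty$. Lemma~\ref{l1}(b) and \eqref{eq:per} then put both profiles in (E5).

It remains to treat $\psi'=\tilde\psi'=a$ and $\ell'=\tilde\ell'=c'$ with constants $a,c'$. If $a=\pm1$, then $\psi(u)^2-u^2$ is affine, and both profiles satisfy (E1). Let $|a|\ne1$. Lemma~\ref{l1}(c) at a fixed $s$ gives
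\[
\langle k,e^{c'\eta}\chi(a\eta+b')\rangle=C\langle k,\chi\rangle
\]
for constants $b'$ and $C>0$ and all test functions $\chi$ on $J-\tilde\psi(s)$. By Lemma~\ref{l1}(a), both sides are distributions in $\chi$ supported in that interval, so the identity holds on $\R$. Translate $\eta$ so that $b'=0$, and set $\lambda=c'/(a-1)$. With a new $C>0$, we obtain
\begin{equation}\label{eq:scale}
\langle k,e^{-\lambda\eta}\chi(a^n\eta)\rangle=C^n\langle k,e^{-\lambda\eta}\chi(\eta)\rangle,\qquad n\in\mathbb Z .
\end{equation}

If $\lambda=0$, the Fourier transform of the translated $k$ satisfies $A(a\gamma)=CA(\gamma)$. Continuity at zero forces $A\equiv1$, so $\Sigma$ is a point, which we have excluded. Hence $\lambda\neq0$. If $a<0$, then $\Sigma=a\Sigma$ meets $\{\lambda\eta>0\}$. Choose $\chi$ supported there such that the right side of \eqref{eq:scale} is nonzero. Along even $n$ with $a^n\to0$, the test functions on the left tend to zero in every Schwartz seminorm faster than any geometric sequence. This contradicts the temperedness of $k$. So $a>0$, and both profiles satisfy (E3).

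\subsection{Case 2: $\Omega=\R$}

Here $I=J=\R$. We cannot have $m\equiv0$, since $k=Ce^{\lambda\eta}$ would not map test functions into $L^2$. By Lemma~\ref{l2}, $v$ is constant, so $\psi(u)=au+b$. Choose $\rho$ and $s$ with $V_s\ne0$. Then \eqref{eq:h} shows that $h'/h$ is constant, so $m$ is a nonzero multiple of $e^{\theta\eta}$ for some $\theta$.

If $\theta=0$, then $k=C\exp(-(\eta-\eta_1)^2/2\delta)$. Taking logarithms in \eqref{eq:G} shows that $\psi(u)\tilde\psi(s)-us$ is a function of $u$ plus a function of $s$. So $a\tilde\psi(s)-s$ is constant, and
\begin{equation}\label{eq:gauss}
\ell(u)=-\frac{\psi(u)^2-u^2}{2\delta}+\text{affine},\qquad\tilde\ell(s)=\frac{\tilde\psi(s)^2-s^2}{2\delta}+\text{affine}.
\end{equation}
Both profiles satisfy (E1).

If $\theta\ne0$, then $k=C\exp(\lambda\eta-ce^{\theta\eta})$ with $c\neq0$. Also $\lambda\ne0$, since otherwise $k$ has a nonzero limit at one end and does not map test functions into $L^2$. Equation \eqref{eq:G} becomes
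\[
\ell(u)-\tilde\ell(s)=\log|a|+\lambda(\psi(u)-u)-\lambda(\tilde\psi(s)-s)-c\big(e^{\theta(\psi(u)-\tilde\psi(s))}-e^{\theta(u-s)}\big).
\]
Subtracting this at two values of $s$ shows that $1$, $e^{\theta u}$ and $e^{\theta au}$ are linearly dependent. So $a=1$, and $e^{\theta(b-\tilde\psi(s))}-e^{-\theta s}$ is constant. Hence $(\psi,\ell)$ satisfies (E2), and $(\tilde\psi,\tilde\ell)$ satisfies (E3).

\subsection{Case 3: $\Omega$ is neither empty nor $\R$}

Every component of $\Omega$ now has a finite endpoint, and all such endpoints lie in $\Sigma_0$. Let $\Omega_1$ be a component with finite endpoint $\eta_0$.

\medskip\noindent\textbf{Step 1: $\tilde v$ is not constant, so $\Sigma_0$ is discrete.}
Suppose that $\tilde v=c_*$. Then $v=c_*$ almost everywhere on the open set $\tilde I+\Sigma_0$, and every $V_s$ vanishes near $\eta_0$. If $m\ne0$ on $\Omega_1$, then \eqref{eq:h} makes $V_s$ a constant multiple of $h^2$ there. So every $V_s$ vanishes on $\Omega_1$, contrary to the definition of $\Omega$.

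Hence $k=Ce^{\lambda\eta}$ on $\Omega_1$. For $\eta\in\Omega_1$, we have $v\neq c_*$ on a subset of $\tilde I+\eta$ of positive measure. Almost every $u$ in this subset lies outside $\tilde I+\Sigma_0$. For such $u$, the interval $u-\tilde I$ meets $\Omega_1$ and avoids $\Sigma_0$, so it lies in $\Omega_1$. The convex set $\{u\in I:u-\tilde I\subset\Omega_1\}$ therefore contains an open interval. A nonzero test function $\alpha$ on this interval with $\int e^{\lambda u}\alpha(u)\,du=0$ satisfies $S\alpha=0$ on $\tilde I$. This contradicts \eqref{eq:V}.

\medskip\noindent\textbf{Step 2: the form of $k$.}
If $m\ne0$ on $\Omega_1$, let $\eta\to\eta_0$ in \eqref{eq:h}. This gives $2\tilde v_\rho'(s)h(\eta_0)=0$, so $h(\eta_0)=0$ by Step 1. The constant $h'^2-\kappa h^2$ equals $h'(\eta_0)^2\neq0$. Hence $(h'/h)'=-h'(\eta_0)^2/h^2$ is a nonzero multiple of $m$, and
\begin{equation}\label{eq:form}
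k=Ce^{\lambda\eta}h^c\quad\text{on }\Omega_1 ,
\end{equation}
where $c\ne0$ and $h$ has a simple zero at each finite endpoint. If $m\equiv0$, we use \eqref{eq:form} with $c=0$. Substituting $q=\lambda+ch'/h$ and \eqref{eq:h} into \eqref{eq:q} separates the variables $u$ and $s$. After removing the mollifier, we obtain in the sense of distributions that
\begin{equation}\label{eq:w}
\tilde w-\lambda\tilde v+\tfrac c2\,\tilde v'\quad\text{is constant on }\tilde I .
\end{equation}

\medskip\noindent\textbf{Step 3: $k\notin C^\infty$.}
Suppose that $k$ is smooth. Then $c$ in \eqref{eq:form} is a nonnegative integer, so on each component $k$ agrees with a nonzero exponential polynomial (complex exponents allowed). At a finite endpoint, the Taylor series of $k$ is therefore nonzero. Since $\Sigma_0$ is discrete, another component begins there, and it carries the same exponential polynomial. Continuing, $k$ is a nonzero exponential polynomial on $\R$. So is $S\alpha$ for some test function $\alpha$, which contradicts $S\alpha\in L^2$.

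By Lemma~\ref{l1}(b), $\tilde I$ is unbounded and $I=\tilde I+\eta_*$ for some $\eta_*\in\Sigma_0$. Indeed, a minimum or maximum of $\Sigma$ cannot lie in the open set $\Omega$. In particular, $v$ is a translate of $\tilde v$ and is not constant.

\medskip\noindent\textbf{Step 4: $\Sigma_0$ has at least two points.}
By \eqref{eq:per}, $\tilde v$ and $v$ have a period $d\neq0$, and by \eqref{eq:w} so does $\tilde w$. Subtracting \eqref{eq:ode} at $s$ and $s+d$ gives $(W_{s+d}-W_s)k=0$. Hence $W_{s+d}(\eta_*)=W_s(\eta_*)$, and $w$ also has period $d$. Both profiles satisfy (E5).

\medskip\noindent\textbf{Step 5: $\Sigma_0=\{\eta_*\}$.}
Translating $\tilde\mu_0,\tilde\mu_1$ and $k$, we may assume that $\eta_*=0$ and $I=\tilde I$. The components of $\Omega$ are one or both of the open half-lines at zero.

Suppose that both occur. Then $\tilde I=I=J=\R$. Since $v$ is not constant, Lemma~\ref{l2} gives $k=C_\pm e^{\lambda_\pm\eta}$ on the two half-lines. By \eqref{eq:w} and Step 1, $\lambda_+=\lambda_-$. But $S$ maps test functions into $L^2$ only if $\lambda_+<0<\lambda_-$, a contradiction.

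After a sign change of $Y$, we thus have $\Sigma=[0,\infty)$, and $I$ and $J$ are unbounded above. Comparing the zero sets of the two sides of \eqref{eq:G} shows that $u>s$ exactly when $\psi(u)>\tilde\psi(s)$, for almost every $u$. So $\psi$ is increasing and $\tilde\psi=\psi$. Moreover,
\begin{equation}\label{eq:half}
\ell(u)-\log\psi'(u)-\tilde\ell(s)=\log|k(\psi(u)-\psi(s))|-\log|k(u-s)|
\end{equation}
for almost every $u>s$. This shows that $\psi$, and then $\tilde\ell$, is $C^1$, and that \eqref{eq:half} holds for all $u>s$. Put $D(u)=\psi(u)-u$.

If $c=0$ in \eqref{eq:form}, the right side of \eqref{eq:half} is $\lambda(D(u)-D(s))$. Here $\lambda<0$, because $S$ maps test functions into $L^2$. Then $(\psi,\ell)$ satisfies (E4), and $(\tilde\psi,\tilde\ell)$ satisfies (E3).

If $c\ne0$, then $h$ is a multiple of $\eta$ or of $\sinh(\theta\eta/2)$ with $\theta>0$. Accordingly $q=q_\infty+c\,r$ for a constant $q_\infty$, where $r(\eta)=1/\eta$ or $r(\eta)=\theta/(e^{\theta\eta}-1)$. Differentiating \eqref{eq:half} in $s$ gives
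\[
\tilde\ell'(s)=\psi'(s)\,q(\psi(u)-\psi(s))-q(u-s).
\]
Letting $u\to\infty$ yields $\tilde\ell'=q_\infty D'$, and subtracting this leaves $\psi'(s)\,r(\psi(u)-\psi(s))=r(u-s)$. For $r=1/\eta$ this makes $\psi$ affine, contrary to Step 1. Therefore
\begin{equation}\label{eq:mob}
e^{\theta(\psi(u)-\psi(s))}-1=\psi'(s)\big(e^{\theta(u-s)}-1\big),\qquad |k(\eta)|=C'e^{(q_\infty-c\theta)\eta}(e^{\theta\eta}-1)^c .
\end{equation}
Since $|k|\sim C'e^{q_\infty\eta}$ at infinity, we have $q_\infty<0$ as before, and $(\tilde\psi,\tilde\ell)$ satisfies (E3). Differentiating the first identity of \eqref{eq:mob} in $u$ shows that $\log\psi'+\theta D$ is constant. Inserting \eqref{eq:mob} into \eqref{eq:half} now gives
\[
\ell=\mathrm{const}+(q_\infty-c\theta)D+\log\psi'=\mathrm{const}+(q_\infty-c\theta-\theta)D .
\]
The two coefficients of $D$ cannot both vanish, so $(\psi,\ell)$ satisfies (E4) or (E3).

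In every case both profiles are exceptional, which proves the theorem.\qed

\section{Proofs of Proposition~\ref{prop} and Corollary~\ref{cor}}\label{app:prop}

\begin{proof}[Proof of Proposition~\ref{prop}]
(a) Direct substitution shows that each of the following solves \eqref{eq:G} with $I=\R$. We take $\tilde I=\R$ unless stated otherwise.
\begin{enumerate}
\item The kernel $k$ is the $N(0,\delta)$ density, $\psi(u)=au+b$, $\tilde\psi(s)=(s+\delta c')/a$, and
\[
\ell(u)=c'u-\frac{\psi(u)^2-u^2}{2\delta},\qquad\tilde\ell(s)=\frac{\tilde\psi(s)^2-s^2}{2\delta}-\frac{b\tilde\psi(s)}{\delta}-\log|a| .
\]
\item The kernel is $k(\eta)=|\lambda|\exp(\lambda\eta-e^{\lambda\eta})$, with $\psi(u)=u+b$ and $\ell(u)=c'e^{\lambda u}$. On $\tilde I=\{s:e^{-\lambda s}>c'\}$, define $\tilde\psi$ by $e^{\lambda(b-\tilde\psi(s))}=e^{-\lambda s}-c'$, and put $\tilde\ell(s)=\lambda(\tilde\psi(s)-s-b)$.
\item The kernel is $k(\eta)=|\lambda|e^{\lambda\eta}1\{\lambda\eta<0\}$, with $\tilde\psi=\psi$ increasing, $\tilde\ell(s)=\lambda(\psi(s)-s)$ and $\ell=\tilde\ell+\log\psi'$.
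\end{enumerate}
Up to additive constants, the two profiles in item 1 cover (E1) with $\lambda<0$ and $\lambda>0$, respectively. Item 2 covers (E2), and item 3 covers (E4) and (E3). In these items take $\tilde f_0(s)\propto e^{-s^2}/(1+e^{\tilde\ell(s)})$ on $\tilde I$. For a common period $d>0$, let $k$ have mass $2/3$ at $0$ and $1/3$ at $d$, and take $\tilde\psi=\psi$, $\tilde\ell=\ell$ and $\tilde f_0(s)\propto1/\cosh(s/2d)$. In all cases, add the same constant to $\ell$ and $\tilde\ell$ so that $\tilde f_1=e^{\tilde\ell}\tilde f_0$ is a density.

Given $Z=z$, draw independent $\tilde X^*\sim\tilde f_z$, $H\sim k$ and $N_1,N_2\sim N(0,1)$. Put $X=\tilde X^*+N_1$ and
\[
\begin{aligned}
U&=\tilde X^*+H, & Y&=U+N_2 &&\text{if }Z=0,\\
U&=\psi^{-1}(\tilde\psi(\tilde X^*)+H), & Y&=\psi(U)+N_2 &&\text{if }Z=1.
\end{aligned}
\]
This is a model with treatment $\tilde X^*$ and outcome noise $H-\E H+N_2$. Its profile is $(\tilde\psi,\tilde\ell)$, up to a translation of both curves by $\E H$, which maps each family onto itself.

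The law of $(\tilde X^*,U)$ in stratum $1$ has density $e^{\ell(U)}$ with respect to its law in stratum $0$. This follows from \eqref{eq:G} in items 1--3, and directly from periodicity in the last case. Hence the law of $\tilde X^*$ given $U=u$ does not depend on $Z$. Let $t(u)$ be its mean. We claim that $X^*=t(U)$ defines a second model. It is enough to check two facts:
\begin{itemize}
\item[(i)] $t$ is $C^1$ with nonzero derivative.
\item[(ii)] Mixing these conditional laws against $\nu\in L^1(\R)$ gives zero only if $\nu=0$.
\end{itemize}
Adding $N_1$ then preserves both the mean and injectivity. Let $p$ be the density of $U$ in stratum $0$, and put $\alpha=\nu/p$. The mixture in (ii) vanishes exactly when $\E\,\alpha(s+H)=0$ for almost every $s\in\tilde I$, and this expectation converges absolutely for almost every $s$.

In items 1 and 2, the conditional laws form an exponential family with a strictly monotone statistic. So $t'$ is a nonzero multiple of the covariance of $\tilde X^*$ with that statistic, which proves (i). Uniqueness of Laplace transforms proves (ii).

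In item 3, take $\lambda<0$ by symmetry. The conditional density is proportional to $g(s)=e^{-\lambda s}\tilde f_0(s)$ on $s<u$. Hence $t'(u)=g(u)(u-t(u))/\int_{-\infty}^ug>0$. Differentiating $\int_s^\infty e^{\lambda u}\alpha(u)\,du=0$ proves (ii).

In the periodic case, $t(u)=u-d\,\tilde f_0(u-d)/(2\tilde f_0(u)+\tilde f_0(u-d))$, so $t'\ge3/4$. The condition in (ii) reads $\alpha(s+d)=-2\alpha(s)$. Since $p(s+nd)$ has order $e^{-n/2}$ and $2e^{-1/2}>1$, the function $\alpha p$ is integrable only if $\alpha=0$.

The second model has profile $(\psi,\ell)$ and outcome noise $N_2$. The two models are equivalent and have different outcome noise variances, so neither is identifiable.

(b) Denote the treatment of the given model by $\tilde X^*$ and its curve by $\tilde\mu$. Split the noise as $H+N_2$ with independent nondegenerate centered Gaussian terms. Put $U=\tilde\mu(\tilde X^*)+H$ and $t(u)=\E[\tilde X^*\mid U=u]$. Facts (i) and (ii) hold as in item 1. Composing with the original mechanism preserves the mean and injectivity. So $X^*=t(U)$ gives an equivalent model with a smaller outcome noise variance.
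\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
For (a), substitute $\psi(u)=u+b$ into (E1)--(E5). With Gaussian densities of unequal variance, $\ell$ changes its direction of monotonicity exactly once, which none of the resulting forms permits. For (b), substitute $\ell=0$. Then (E1)--(E3) give $\psi(u)=\pm u+b$, and (E4) gives $(e^{\lambda\psi})'=Ce^{\lambda u}$.

For (c), suppose that there is a different equivalent model, and let $k$ be as in Appendix~\ref{app:thm}. It depends only on the two noise laws, so it is the same for all pairs of strata. Since the points are not collinear, some pair has unequal variances. The profile of this pair consists of an affine function and a polynomial of degree exactly two. The only branch of Appendix~\ref{app:thm} that permits this is $\theta=0$ in Case 2, so $k$ is Gaussian.

For any other pair, Case 3 is then excluded by its Step 3. In Case 1 the set $\Sigma=\R$ is not discrete, so $\psi$ is affine, as it is in Case 2. The derivation of \eqref{eq:gauss} used only this fact and the form of $k$. Comparing the coefficients of $t^2$ in \eqref{eq:gauss} gives
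\[
\omega_0^{-2}-\omega_z^{-2}=\pm(b_z^2-b_0^2)/\delta\qquad\text{for all }z\in\mathcal Z_0,
\]
with one fixed sign. The points are therefore collinear, a contradiction.
\end{proof}

\end{document}
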